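# The Embedding Dimension Needed to Filter False Negatives with the Passage Sieve

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense retrievers are trained on mined hard negatives, some of which are actually relevant. The passage sieve of Wang, Zhang and Nguyen (2024) removes every negative that a dual encoder scores above the average of its candidate list. We ask how many embedding dimensions this rule needs to remove all false negatives from any list and still leave $h$ true ones. When any $k$ of $n$ passages can be relevant, the answer is $kh^2\log n$ up to a factor $O(\log h)$, although $2k$ dimensions suffice for perfect ranking. If the guarantee is needed for 99% of queries and $n$ is polynomial in $h$, the answer is $\Theta(kh^2)$. We also determine the best possible sieve-out rate on random lists. The cost comes from averaging scores: a sieve that averages softmax probabilities can be exact in dimension $2k$.

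## 1 Introduction

Dense retrieval represents queries and passages as vectors and ranks passages by inner product (Karpukhin et al. 2020). Training contrasts an annotated positive with hard negatives mined by another retriever. Since annotation is incomplete, some of these negatives are relevant.

Several filters address this problem. Qu et al. (2021) consult a cross-encoder, and Moreira et al. (2024) compare each negative with the positive. Wang, Zhang and Nguyen (2024) propose the *passage sieve*, which keeps a negative when its contrastive loss is at least the list average. They give a sufficient condition for a passage to be removed, but no bound on how many survive. They observe that nearly half are removed, and so they mine twice as many negatives as they need.

This paper asks whether a sufficiently good encoder could guarantee the supply of negatives. We allow the encoder to know the true relevance relation and to use arbitrary vectors, so our lower bounds hold for every architecture and training loss. We find that the sieve needs many more dimensions than retrieval does. The table summarizes the results for lists of $K$ negatives, when every set of $k$ passages answers some query and $n\ge(k+K^2)^2$.

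| Requirement | Dimension |
|---|---|
| Perfect ranking (known) | at most $2k$ |
| Perfect ranking, and the sieve loses $O(1)$ true negatives per random list | $\Theta(kK)$ |
| The sieve leaves $h$ clean negatives on all lists, for 99% of queries, with $n\le h^{O(1)}$ | $\Theta(kh^2)$ |
| The same for all queries, with no upper limit on $n$ | $\Omega\!\big(kh^2\frac{\log n}{\log h}\big)$ and $O(kh^2\log n)$ |
| The softmax sieve is exact on all lists | at most $2k$ |

## 2 Related Works

### Dimension of Dense Retrieval

Weller et al. (2025) study the model in which every $k$-set of passages must be retrievable. Polynomial constructions achieve this in about $2k$ dimensions (Gale 1963; Alon, Frankl and Rödl 1985). Bangachev et al. (2026) show that $\Theta(k\log(n/k))$ dimensions are necessary and sufficient for a margin of optimal order. These results let the designer choose the separating threshold, whereas the sieve must use the list average. Garg, Kleinberg and Peng (2026) obtain a bound nearly quadratic in $k$ when a set is encoded linearly. We do not restrict the query encoder.

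### Low-Rank Approximation

Alon (2009) proves that an $n\times n$ matrix entrywise within $\varepsilon$ of the identity has rank $\Omega(\varepsilon^{-2}\log n/\log(1/\varepsilon))$, for $n^{-1/2}\le\varepsilon\le1/4$. Radhakrishnan, Sen and Venkatesh (2000) bound the size of set-membership structures by taking products over a set and counting polynomials. Our Lemma 2 combines their products with Alon's powering and trace argument.

Nelson, Nguyễn and Woodruff (2012) prove the bound $\Omega(k/\varepsilon^2+k\log(\varepsilon n/k)/\varepsilon)$ for the related problem of uniform sparse recovery. These bounds do not apply directly here, because the sieve leaves some scores of each query uncontrolled.

## 3 Preliminaries

### Problem Formalization

The corpus is $[n]$. We identify a query with its set $T$ of relevant passages, where $2\le|T|\le k$. The *complete dataset* contains every $k$-subset.

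A *list* for $T$ consists of $K+1$ distinct passages, with $K\ge2$. One is an annotated positive from $T$, and the other $K$ are called negatives. A negative is *false* if it belongs to $T$ and *true* otherwise.

### Dual Encoders and the Passage Sieve

An encoder of dimension $d$ assigns vectors $u_T,v_p\in\mathbb R^d$ and scores $s_T(p)=\langle u_T,v_p\rangle$. It is a *cosine encoder* if all these vectors have unit length. It *ranks perfectly* if, for each query, every relevant passage scores strictly above every irrelevant one.

On a list $S$ at temperature $\tau$, put
$$f(p)=\frac{e^{s_T(p)/\tau}}{\sum_{p'\in S}e^{s_T(p')/\tau}},\qquad \ell_{NCE}(p)=-\ln f(p).$$
The sieve keeps a negative when its loss is at least the average loss over $S$. The normalizer cancels, so $p$ is kept exactly when
$$s_T(p)\le\frac1{K+1}\sum_{p'\in S}s_T(p').\tag{1}$$
This rule is invariant under increasing affine maps of $s_T$.

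Let $1\le h\le K$. We call the encoder **$h$-safe for $T$** if, on every list for $T$ with $g\ge1$ true negatives, the sieve removes all false negatives and keeps at least $\min(h,g)$ true ones. We quantify over all lists because the sieve is meant to serve any downstream retriever, whatever negatives it mines.

## 4 Dimension Cost of the Passage Sieve

### Analysis of a Single Query

Consider a list whose negatives are the $h-1$ lowest-scoring passages and a group of nearly tied ones. Some member of the group must survive. The low scores pull the average down, and only the positive pulls it up. Safety therefore forces almost all irrelevant scores into a narrow band.

**Lemma 1.** *Let the encoder be $h$-safe for $T$, with $h\ge2$. For an integer $J\ge1$ put*
$$X=K+h+J(K-h),\qquad b=\frac1h+\Big(1-\frac hK\Big)^J,$$
*and assume $n\ge k+X$. Then some increasing affine image $y$ of $s_T$ satisfies $y\ge1$ on $T$, and $|y|\le b/(2-b)$ on all but at most $X$ passages outside $T$.*

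### Theoretical Analysis

All proofs are in the Appendix. The first theorem shows that such flat scores require a large dimension.

**Theorem 1.** *Let $10\le h\le K$ and $j\ge1$, and let $U$ be a set of $N\ge(k+K^2)h^2$ passages. Suppose that at least half of the tuples in $U^j$ are contained in some query for which the encoder is $h$-safe. Then*
$$d\ \ge\ \frac{j\,h^2}{280\ln h}\,\ln\frac{N}{k+K^2}.$$

The case $j=1$ needs no overlap between queries. It applies to any dataset with $N$ distinct relevant passages on which the encoder is safe.

For the complete dataset, take $U=[n]$ and $j=k$. Safety for half of the queries is then enough, because a uniform tuple, completed at random to a $k$-set, is a uniform query.

**Theorem 2.** *For every dataset and every $2\le h\le K$:*

1. *Some cosine encoder of dimension $O(kh^2\ln n)$ is $h$-safe for all queries.*
2. *For $0<\delta<1$, some cosine encoder of dimension $O(\delta^{-1}kh^2\lceil\ln n/\ln h\rceil^2)$ is $h$-safe for at least a $1-\delta$ fraction of the queries.*

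Theorems 1 and 2 give the third and fourth rows of the table. Equivalently, the number of clean negatives that dimension $d$ can guarantee is about $\sqrt{d/(k\ln n)}$, up to a factor $O(\sqrt{\ln d})$. Mining more candidates does not lift this ceiling, as long as $n\ge(k+K^2)^2$.

A smaller cost remains without adversarial lists. A *random clean list* has a uniform query from the complete dataset, a uniform positive, and a uniform set of $K$ true negatives. Let $R$ be the number of negatives that the sieve removes from it.

**Theorem 3.** *Let $n\ge k(K+1)$. Every perfectly ranking encoder satisfies*
$$\frac{\mathbb E R+1}{K+1}\ \ge\ \frac{k}{2e(d+k)}.$$
*For each $d\ge4k$, some perfectly ranking cosine encoder has $\mathbb ER\le4kK/d$.*

Thus, for $d\ge 4k$, the least possible expected fraction of the list above its average is $\Theta(k/d+1/K)$. In particular, losing only $O(1)$ true negatives per list takes $\Theta(kK)$ dimensions.

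## 5 Softmax Sieve Method

Lemma 1 of Wang, Zhang and Nguyen shows that $f(p)>1/(K+1)$ is sufficient for removal. Define the *softmax sieve* by making this condition the removal rule. It compares $f(p)$ with the arithmetic mean of $f$ on the list, whereas rule (1) compares it with the geometric mean.

**Theorem 4.** *For every dataset there are a perfectly ranking cosine encoder of dimension $2k$ and a temperature with the following property. On every list containing a true negative, the softmax sieve removes exactly the false negatives.*

For fixed $k$, the two means therefore have dimension requirements that differ by an unbounded factor.

The encoder in Theorem 4 is the classical trigonometric moment curve, and it needs a very low temperature. A temperature-free alternative is to threshold halfway between the largest and smallest scores in the list. The Appendix shows that this rule is exact in dimension $O(k\ln n)$, independently of $K$.

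## 6 Numerical Example

We report no experiments, but the proof gives explicit numbers. Take the settings of the original sieve, $K=30$ and $h=15$, and a corpus of $n=21\times10^6$ passages, about the size of the DPR corpus. Consider the complete dataset with $k=2$.

Lemma 1 with $J=12$ gives $X=225$ and $(b/(2-b))^2<1/834$. Inequality (3) of the Appendix, with $j=2$, $a=1$, $\gamma=1$ and $L=8001$, then gives $\binom{d+2}{2}\ge689^2$.

Safety for all queries therefore requires $d>970$, which exceeds the 768 dimensions of DPR. Four dimensions suffice for ranking and for the softmax sieve.

## 7 Conclusion

A mean-score threshold requires irrelevant passages to have nearly equal scores, which is much stronger than ranking them below the relevant ones. We determined the resulting dimension cost up to constants for random lists, and for most queries over corpora of size polynomial in $h$. In general we determined it up to a factor $O(\log h)$. Changing the threshold removes the dependence on $h$.

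# Appendix

## A Missing Details

### Limitations and future work

1. We do not close the factor $\log h$ between Theorem 1 and Theorem 2(1). By Theorem 2(2), it cannot be removed from a lower bound that assumes safety for only most queries.
2. The encoder is fixed before the lists are chosen. If each query has a single list known in advance, interpolation gives an exact sieve in dimension $K+1$.
3. The upper bounds show that good encoders exist. They do not show that training finds them.

## B Important Proofs

### Proof for Lemma 1

Sort the irrelevant scores as $x_1\ge\dots\ge x_M$, where $M=n-|T|\ge X$. Let $p^*$ be a relevant passage of least score.

Form a list with another relevant passage as the positive, $p^*$ as a false negative, and the top $K-1$ irrelevant passages. If $x_{K-1}\ge s_T(p^*)$, then $p^*$ has the least score in this list and is kept, contradicting safety. Hence $x_{K-1}<s_T(p^*)$.

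We may therefore normalize so that $s_T(p^*)=1$ and $x_{M-h+2}=0$. The lowest $h-1$ irrelevant scores are then nonpositive, and $x_K<1$.

Put $w=K-h$, and let $K+w\le i\le M-h+1$. Form a list with positive $p^*$, the passages of ranks $i-w,\dots,i$, and the lowest $h-1$ irrelevant passages. At least $h$ negatives survive, so the passage of rank $i$ survives. By (1),
$$(K+1)x_i\le1+x_i+w\,x_{i-w}.$$
Since $h+w=K$, this is equivalent to
$$x_i-\frac1h\le\frac wK\Big(x_{i-w}-\frac1h\Big).$$

Applying this $J$ times, starting from $x_K<1$, gives $x_{K+Jw}\le b$. All ranks from $K+Jw$ to $M-h+2$ thus have scores in $[0,b]$, which leaves at most $X$ exceptions. Finally, take $y=(s_T-b/2)/(1-b/2)$. ∎

### A product rank bound

**Lemma 2.** *Let $V$ be a real vector space of dimension $m$, with linear functionals $\phi_{c,i}$ for $c\in[j]$ and $i\in[L]$. Choose $w_t\in V$ for each $t\in[L]^j$. For every integer $a\ge1$ and $\alpha\in\{1,2\}$,*
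$$\sum_{t\in[L]^j}\ \prod_{c=1}^j\frac{|\phi_{c,t_c}(w_t)|^{\alpha a}}{\sum_{i=1}^L|\phi_{c,i}(w_t)|^{\alpha a}}\ \le\ \binom{m+aj-1}{aj},\tag{2}$$
*where $0/0=0$.*

*Proof.* Define the square matrix $A_{t,t'}=\prod_c\phi_{c,t'_c}(w_t)^a$. Each column evaluates a homogeneous polynomial of degree $aj$ on $V$ at the points $w_t$. Hence $\operatorname{rank}A$ is at most the right side of (2).

Write $A_t$ for row $t$. The $t$-th summand in (2) equals $|A_{t,t}|^\alpha/\|A_t\|_\alpha^\alpha$. It remains to bound the sum of these ratios by the rank.

For $\alpha=2$, let $P$ be the orthogonal projection onto the row space. Then
$$A_{t,t}^2=\langle A_t,Pe_t\rangle^2\le\|A_t\|_2^2\,P_{t,t},$$
and $\sum_tP_{t,t}=\operatorname{rank}A$.

For $\alpha=1$, rescale each nonzero row to have $\ell_1$ norm one and a nonnegative diagonal entry. The sum is the trace of the rescaled matrix. Its eigenvalues have modulus at most one, and at most $\operatorname{rank}A$ of them are nonzero. ∎

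### Proof for Theorem 1

Let $V$ be the space of functions $p\mapsto\langle u,v_p\rangle+\text{const}$. It has dimension at most $d+1$.

By Lemma 1, with $J$ to be chosen below, each safe query has some $y\in V$ with $y\ge1$ on the query and $|y|\le\varepsilon$ outside at most $k+X$ passages. Here $\varepsilon$ is any number at least $b/(2-b)$. Let $\rho\ge(k+X)/N$.

Let $\gamma$ be the fraction of tuples in $U^j$ contained in a safe query. For each such tuple, fix one such query and its function $y$. Assign the zero function to every other tuple.

Draw passages $p_{c,i}$, for $c\in[j]$ and $i\in[L]$, independently and uniformly from $U$. Let $\phi_{c,i}$ be evaluation at $p_{c,i}$. Let $w_t$ be the function assigned to the tuple $(p_{1,t_1},\dots,p_{j,t_j})$.

Fix $t$. With probability $\gamma$, its tuple lies in a safe query. Conditional on such a tuple, the other $j(L-1)$ passages are independent, and each satisfies $|w_t|\le\varepsilon$ with probability at least $1-\rho$. When all of them do, the $t$-th summand of (2) with $\alpha=2$ is at least $(1+(L-1)\varepsilon^{2a})^{-j}$. Otherwise the summand is still nonnegative. Taking expectations in (2) gives
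$$\binom{d+aj}{aj}\ \ge\ \gamma\left(\frac{L(1-\rho)^{L-1}}{1+(L-1)\varepsilon^{2a}}\right)^{j}.\tag{3}$$

Now take $J=\lceil(K/h)\ln h\rceil$. Then $b\le2/h$ and $X\le2K+K^2(\ln h)/h\le K^2$. We may therefore use
$$\varepsilon=\frac1{h-1},\quad \rho=\frac{k+K^2}{N},\quad L=\Big\lfloor\frac1{2\rho}\Big\rfloor+1,\quad a=\Big\lfloor\frac{\ln(1/\rho)}{2\ln(h-1)}\Big\rfloor.$$
Since $1/\rho\ge h^2$, we have $a\ge1$ and $a\ge\ln(1/\rho)/(4\ln h)$. We also have $\rho\le\varepsilon^{2a}$, $(1-\rho)^{L-1}\ge1/2$ and $1/L\le2\rho$.

As $\gamma\ge1/2$, the right side of (3) is at least
$$\tfrac12\,(4\rho+2\varepsilon^{2a})^{-j}\ \ge\ \tfrac12\,(6\varepsilon^{2a})^{-j}\ \ge\ (12\varepsilon^2)^{-aj}.$$
The left side is at most $\big(e(1+d/(aj))\big)^{aj}$. Hence
$$d\ \ge\ aj\Big(\frac{(h-1)^2}{12e}-1\Big)\ \ge\ \frac{aj\,h^2}{70},$$
where the last step uses $h\ge10$. The lower bound on $a$ finishes the proof. ∎

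### Proof for Theorem 2

Call a subspace $E\subseteq\mathbb R^n$ *$\varepsilon$-good for $T$* if every $x$ supported on $T$ has some $y\in E$ with $\|x-y\|_\infty\le\varepsilon\|x\|_\infty$. Set $\varepsilon=1/(2h+2)$.

**Good subspaces give safe encoders.** Start with $x_0=\mathbf 1_T$. Given $x_i$, choose an approximation $y_i\in E$, and let $x_{i+1}$ equal $x_i-y_i$ on $T$ and zero elsewhere. Then $\|x_i\|_\infty\le\varepsilon^i$, so $y_T=\sum_iy_i\in E$ satisfies
$$y_T=1\ \text{ on }T,\qquad |y_T|\le\varepsilon':=\frac{\varepsilon}{1-\varepsilon}=\frac1{2h+1}\ \text{ off }T.\tag{4}$$

Use $y_T$ as the scores. A list containing a true negative has mean $\mu<1$, so all its false negatives are removed.

Suppose that some true negative is also removed. Then $\mu<\varepsilon'$. The positive exceeds the mean by more than $1-\varepsilon'$. Each passage below the mean is a true negative and falls short of it by less than $2\varepsilon'$. Deviations from the mean sum to zero, so more than $(1-\varepsilon')/(2\varepsilon')=h$ true negatives are kept.

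To obtain unit vectors, use a basis of $E$ to write $y_T(p)=\langle u_T,v_p\rangle$. Scale all $v_p$ into the unit ball by a common factor, and append one coordinate to give them unit length. Append a zero to each $u_T$ and normalize it. Each query's scores change by a positive factor, so safety is preserved in dimension $\dim E+1$.

**Part 1.** We use the theorem of Garnaev and Gluskin (1984). There is an absolute constant $C$ such that, for $1\le m\le n$, some subspace $E$ of dimension at most $m$ satisfies
$$\min_{y\in E}\|x-y\|_\infty\le C\sqrt{\frac{\ln(en/m)}{m}}\ \|x\|_2\qquad\text{for all }x\in\mathbb R^n.$$
A vector supported on $T$ has $\|x\|_2\le\sqrt k\,\|x\|_\infty$. Thus $m=O(k\varepsilon^{-2}\ln n)$ makes $E$ good for every query. If this value exceeds $n$, take $E=\mathbb R^n$.

**Part 2.** We combine multilevel hashing (Broder and Karlin 1990) with Reed–Solomon vectors (Kautz and Singleton 1964). Put $r=\lceil\ln n/\ln h\rceil$. Use one level for each $i\ge0$ with $\kappa_i:=k16^{-i}\ge1$.

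At level $i$, choose a prime $q_i$ between $2^{i+1}r/\varepsilon$ and $2^{i+2}r/\varepsilon$. Since $q_i^r\ge n$, we can give the passages distinct polynomials of degree less than $r$ over $\mathbb F_{q_i}$. Let $z_i(p)\in\mathbb R^{q_i^2}$ be the normalized indicator of the graph of the polynomial of $p$. For $p\ne p'$,
$$0\le\langle z_i(p),z_i(p')\rangle\le r/q_i\le\varepsilon2^{-i-1}.$$

Hash the passages uniformly into $B_i=\lceil16\cdot2^i\kappa_i/\delta\rceil$ buckets, independently across passages and levels. Give each bucket its own $q_i^2$ coordinates. At each level, let $v_p$ contain $z_i(p)$ in the coordinates of its bucket and zeros elsewhere. Let $E$ consist of the functions $p\mapsto\langle u,v_p\rangle$. Then
$$\dim E\le\sum_iB_iq_i^2=O\Big(\frac{kr^2}{\delta\varepsilon^2}\sum_i2^{-i}\Big)=O\Big(\frac{kr^2}{\delta\varepsilon^2}\Big).$$

Fix $T$ and process the levels in order. In each bucket that contains unplaced elements of $T$, place one of them. Suppose at most $\kappa_i$ elements are unplaced before level $i$. The number left afterwards is at most the number of colliding pairs, whose expectation is at most $\kappa_i^2/(2B_i)$. By Markov's inequality, it exceeds $\kappa_i/16$ with probability at most $\delta2^{-i-1}$.

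At the last level $\kappa_i/16<1$, so all of $T$ is placed with probability at least $1-\delta$. Fix hash functions for which at least a $1-\delta$ fraction of the queries are fully placed.

Let $T$ be such a query, and let $x$ be supported on $T$. Build $u$ by putting $x(t)z_i(t)$ in the bucket and level where $t$ was placed, for each $t\in T$. At each level, a passage $p$ shares its bucket with at most one placed element. If that element is $p$, the level contributes $x(p)$ to $\langle u,v_p\rangle$. Otherwise it contributes at most $\varepsilon2^{-i-1}\|x\|_\infty$ in absolute value. Summing over the levels shows that $E$ is $\varepsilon$-good for $T$. ∎

### Proof for Theorem 3

**Lower bound.** Draw $k(K+1)$ distinct passages $p_{c,i}$ uniformly at random, forming $k$ blocks of size $K+1$. Let $\bar v_c$ be the mean embedding of block $c$, and define on $\mathbb R^d$
$$\phi_{c,i}(u)=\langle u,v_{p_{c,i}}-\bar v_c\rangle.$$

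Each $t\in[K+1]^k$ selects a query $T=\{p_{c,t_c}:c\in[k]\}$, and we set $w_t=u_T$. For fixed $t$, block $c$ with positive $p_{c,t_c}$ is a random clean list. Let $R_c$ be the number of negatives removed from it.

By perfect ranking, the positive has the largest deviation from the mean, namely $\phi_{c,t_c}(u_T)>0$. Exactly $R_c+1$ deviations are positive, and all deviations sum to zero. Therefore
$$\sum_i|\phi_{c,i}(u_T)|\le2(R_c+1)\,\phi_{c,t_c}(u_T).$$

Apply (2) with $\alpha=a=1$ and take expectations. The function $\prod_c(R_c+1)^{-1}$ is jointly convex, so Jensen's inequality gives
$$\Big(\frac{K+1}{2(\mathbb ER+1)}\Big)^k\le\binom{d+k-1}{k}\le\Big(\frac{e(d+k)}k\Big)^k.$$
Taking $k$-th roots proves the bound.

**Upper bound.** Split the corpus into $B=d-2k\ge d/2$ buckets of size at most $\lceil n/B\rceil$. Give each passage the unit vector of its bucket, followed by its vector from Theorem 4. These vectors all have the same length. After normalization, we can realize scores proportional to
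$$\mathbf 1[\text{the bucket of }p\text{ meets }T]+\eta\,s'_T(p),$$
where $s'$ is the cosine score from Theorem 4 and $0<\eta<1/(2K+2)$. This encoder ranks perfectly.

A negative whose bucket misses $T$ scores at most $\eta$, while the list mean is at least $1/(K+1)-\eta$. It is therefore kept. At most $kn/B$ irrelevant passages lie in buckets that meet $T$. Hence
$$\mathbb ER\le K\,\frac{kn}{B(n-k)}\le\frac{4kK}d.\qquad∎$$

### Proof for Theorem 4

Choose distinct angles $\theta_p\in[0,2\pi)$, and put
$$v_p=k^{-1/2}(\cos\theta_p,\sin\theta_p,\dots,\cos k\theta_p,\sin k\theta_p).$$
The trigonometric polynomial $-\prod_{t\in T}(1-\cos(\theta-\theta_t))$ has degree at most $k$. It vanishes at the angles of $T$ and is negative elsewhere. Let $u_T$ be the normalized vector of its nonconstant coefficients.

All relevant passages then tie for the highest score. By finiteness, there is a $\Delta>0$ such that, for every query, every irrelevant score is lower by at least $\Delta$.

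Take $\tau\le\Delta/\ln(K+1)$. A true negative has $f(p)\le e^{-\Delta/\tau}\le1/(K+1)$, so it is kept. Every relevant passage in the list attains the maximum of $f$. If a true negative is present, $f$ is not uniform, so this maximum exceeds $1/(K+1)$ and every false negative is removed. ∎

For the midpoint rule of Section 5, use the construction of Theorem 2(1) with $\varepsilon=1/4$, which has dimension $O(k\ln n)$. As in (4), relevant scores equal $1$ and irrelevant scores lie in $[-1/3,1/3]$. On a list containing a true negative, the midpoint lies in $[1/3,2/3]$. Removing the negatives strictly above it removes exactly the false ones.
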